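\documentclass[conference]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\usepackage[T1]{fontenc}
\usepackage[noadjust]{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\mais}{\textsf{MAIS}}
\DeclareMathOperator{\capa}{cap}

\begin{document}

\title{One Linear Index Code Saves Nearly the Maximum Number of Transmissions Over Every Alphabet}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An index-coding problem in which every message is wanted by exactly one receiver is described by a directed graph. If $\tau$ vertices must be deleted to make the graph acyclic, then no code saves more than $\tau$ transmissions over uncoded broadcast. Ong showed that when $\tau\le 2$, a linear code saves exactly $\tau$ over every alphabet. We extend this to all directed graphs, up to a polylogarithmic factor. When $\tau\ge3$, there is a scalar linear code that saves at least $\tau/(\log\tau)^{C}$ transmissions, where $C$ is an absolute constant. The code has integer coefficients and works unchanged over every alphabet, including the binary one. So nonlinear coding, vector coding and a change of field can increase the saving by at most a polylogarithmic factor. On the way, we show that $r$ terminal pairs in an acyclic graph, each joined by polynomially many disjoint paths, can be routed with congestion two.
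\end{abstract}

\section{Introduction}

In index coding~\cite{birkkol}, a sender broadcasts to several receivers, each of which wants one message and already holds some of the others. The basic converse is the maximum acyclic induced subgraph (MAIS) bound~\cite{baryossef}. It says that the number of transmissions saved by coding is at most $\tau$, the least number of vertices whose deletion makes the side-information graph acyclic. Ong~\cite{ong} proved that this bound is attained whenever $\tau\le2$. His codes are linear, do not split messages, and work over every alphabet. The proof finds either disjoint cycles or a configuration of crossing cycles in which the interference can be cancelled.

Equality fails at $\tau=3$, as the undirected pentagon shows. It remains to ask how much of the MAIS bound such simple codes can deliver in general. For the codelength itself, the choice of field matters greatly, and linear codes can be far from optimal~\cite{lubetzky}.

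In this paper, we show that the saving behaves much better. Every directed graph has a single scalar linear code, valid over all alphabets, whose saving is within a polylogarithmic factor of $\tau$. To prove this, we find nearly $\tau$ cycle-like subgraphs that cross only at places where each of them has many parallel routes. We then design a code that cancels the interference at these places.

\section{Notation and the MAIS Bound}

There are $n$ receivers. Receiver $i$ wants $x_i\in\mathcal X=\{0,\dots,|\mathcal X|-1\}$, where $|\mathcal X|\ge2$. The side-information graph $G$ has an arc $i\to j$ when receiver $i$ holds $x_j$. Let $\ell^*(G)$ be the least number of symbols of $\mathcal X$ that must be broadcast for all receivers to decode. Let $\mais(G)$ be the largest order of an acyclic induced subgraph, and put $\tau(G)=n-\mais(G)$. Thus $\tau(G)$ is the size of a minimum feedback vertex set, and~\cite{baryossef}
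\begin{equation}
n-\ell^*(G)\le\tau(G).\label{eq:mais}
\end{equation}

An integer matrix \emph{fits} $G$ if its diagonal entries are $1$ and its other nonzero entries correspond to arcs. Let $\sigma(G)$ be $n$ minus the least rational rank of such a matrix. Given a matrix $A$ of this rank, the sender takes a basis of the lattice generated by its rows and broadcasts the corresponding $n-\sigma(G)$ combinations of messages, modulo $|\mathcal X|$. Receiver $i$ forms $\sum_jA_{ij}x_j$ and subtracts the terms that it holds. Hence one code saves $\sigma(G)$ transmissions over every alphabet.

By transposition, $\sigma(G)\ge s$ if and only if there are integer arc weights $c_{uv}$ for which the system
\begin{equation}
y_v=\sum_{u\to v}c_{uv}\,y_u,\qquad v\in V(G),\label{eq:system}
\end{equation}
has $s$ linearly independent rational solutions.

Paths and cycles are directed, and ``disjoint'' means vertex-disjoint unless stated otherwise. Logarithms are to base two.

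\section{Main Results}

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that every directed graph $G$ with $\tau=\tau(G)\ge3$ satisfies
\begin{equation}
\sigma(G)\ge\frac{\tau}{(\log\tau)^C}.
\end{equation}
Hence $n-\tau\le\ell^*(G)\le n-\tau/(\log\tau)^C$ over every alphabet. The upper bound is met by a scalar linear code whose integer coefficients depend only on $G$.
\end{theorem}

The loss depends on $\tau$ and not on $n$. We have not optimized $C$, and the value given by the proof is very large.

The rank of an integer matrix over any field is at most its rational rank. So for every field $\mathbb F$, including $\mathbb F_2$, and every $G$ with $\tau\ge3$,
\[
\tau/(\log\tau)^C\le n-\mathrm{minrank}_{\mathbb F}(G)\le\tau .
\]
Dau et al.~\cite{dau} studied graphs of nearly full minrank. The inequality shows that a directed graph of minrank $n-s$ becomes acyclic after the deletion of $s(\log(s+2))^{O(1)}$ vertices. The kernel of our code is a storage code~\cite{mazumdar,shanmugam}, so the same bounds hold for the storage capacity, or guessing number, over every alphabet.

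Earlier general guarantees come from packing cycles. Seymour~\cite{seymour} showed that there is a fractional cycle packing of value $\Omega(\tau/(\log\tau\log\log\tau))$. This gives \emph{vector} linear codes with a comparable saving~\cite{chaudhry,mazumdar}, but they split each message into many parts. For scalar codes, Chaudhry et al.~\cite{chaudhry} lose a factor of about $\sqrt n$. The interlinked-cycle codes of Thapa et al.~\cite{thapa} extend Ong's configuration, and are optimal on several classes of graphs.

A set of $\nu$ disjoint cycles saves $\nu$ transmissions over every alphabet. Reed et al.~\cite{rrst} proved that $\tau$ is bounded by a function of the largest such $\nu$. Hatzel et al.~\cite{hatzel} gave an elementary bound, and Campos et al.~\cite{campos} recently announced a polynomial one, of degree about $2\cdot10^7$. Masa\v{r}\'ik et al.~\cite{masarik} obtained degrees six and four when a vertex may lie on two or four cycles, which again calls for splitting messages. Theorem~\ref{thm:main} gives degree $1+o(1)$ for scalar codes. It does not assert that there are this many disjoint cycles.

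To reach the binary alphabet, we need the following result on routing.

\begin{theorem}\label{thm:two}
There is an absolute constant $C'$ with the following property. Let $r\ge2$, and let $S_i,T_i$, $1\le i\le r$, be vertex sets of an acyclic graph such that each $S_i$ is joined to $T_i$ by $r^{C'}$ disjoint paths. Then we can choose one $S_i$--$T_i$ path for each $i$ so that no vertex lies on three of them.
\end{theorem}

Congestion-two routing is known in highly strongly connected graphs; see~\cite{edwards} and~\cite[Sec.~1]{campos}. Theorem~\ref{thm:two} concerns acyclic graphs and assumes connectivity only within each pair. Conditions of this kind were studied for multiple-unicast coding in~\cite{huang}.

\section{Proof of Theorem~\ref{thm:main}}

A \emph{bundle} from $u$ to $u'$ consists of disjoint vertex sets $X\ni u$ and $Y\ni u'$ and a set of $X$--$Y$ paths, called \emph{strands}. Every vertex of $X$ is reachable from $u$ inside $X$, and $u'$ is reachable from every vertex of $Y$ inside $Y$. The interiors of the strands are nonempty, pairwise disjoint, and disjoint from $X\cup Y$. The \emph{core} of the bundle is $X\cup Y$. The core of an ordinary path is its vertex set.

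A \emph{necklace} is a cyclic sequence of paths and bundles, each beginning where the previous one ends, whose cores are otherwise disjoint. A cycle is an example. A family of necklaces is \emph{$a$-wide} if
\begin{enumerate}
\item the cores of different necklaces are disjoint, and no interior of a strand meets a core; and
\item the bundles can be divided into groups so that interiors from different groups are disjoint, the interiors in one group form an acyclic graph, and each bundle in a group of $r$ bundles has at least $(2r)^a$ strands.
\end{enumerate}

\begin{lemma}\label{lem:config}
For every $a$ there is $C$ such that every directed graph with $\tau\ge3$ contains an $a$-wide family of at least $\tau/(\log\tau)^C$ necklaces.
\end{lemma}

We first build the code on such a family, with $a=2C'$. Theorem~\ref{thm:two} is proved in Section~\ref{sec:two} and Lemma~\ref{lem:config} in Section~\ref{sec:config}.

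\subsection{Cancelling Interference Over the Integers}

Given arc weights in an acyclic graph, let $H_{ij}$ be the transfer matrix from $S_j$ to $T_i$. Its $(t,s)$ entry is the sum, over all $s$--$t$ paths, of the product of the weights on the path.

\begin{proposition}\label{prop:code}
Suppose that each $S_i$, $1\le i\le r$, has no incoming arcs and is joined to $T_i$ by $(2r)^{2C'}$ disjoint paths. Then there are integer weights and integer vectors $\alpha_i,\beta_i$ such that $\beta_i^{\mathsf T}H_{ij}\alpha_j$ is $1$ for $i=j$ and $0$ otherwise.
\end{proposition}

\begin{IEEEproof}
Apply Theorem~\ref{thm:two} with each pair repeated $4r$ times. By Menger's theorem, the $4r$ paths of a pair contain $2r$ disjoint paths in their union. Shrink $S_i$ and $T_i$ to the ends of these paths. Every vertex now serves at most two pairs.

We first show that, modulo any one prime, all $H_{ii}$ can be made invertible. Following~\cite{jaggi}, choose the weights entering each vertex in topological order. For each $i$, maintain an invertible transfer matrix from $S_i$ to the last treated vertices of its $2r$ paths. A pair served by the current vertex forbids one hyperplane of weight vectors, and two hyperplanes never cover a vector space.

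Next we find one integer weight vector for which each $H_{ii}$ has rank at least $2r-1$ modulo every prime. The nonzero polynomial $\det H_{ii}$ has degree at most one in each weight, so it is squarefree. Where $H_{ii}$ has corank at least two, the determinant and its gradient vanish. These points therefore form a complex variety of codimension at least two.

Take an integer point $c_0$ at which all the determinants are nonzero, and let $\Sigma$ be the set of primes dividing their product. By the Chinese remainder theorem, some residue class of integer points makes them all nonzero modulo every prime in $\Sigma$. This class is Zariski dense, so it contains a point $c_1$ such that the line $c_0+t(c_1-c_0)$ misses the $r$ varieties. On this line, the minors of $H_{ii}$ of order $2r-1$ have no common complex root. The ideal that they generate in $\mathbb Z[t]$ thus contains a nonzero integer. Only the finitely many primes dividing these $r$ integers can cause trouble. Choose $t\equiv1$ modulo those that are in $\Sigma$, and $t\equiv0$ modulo the others.

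Finally, choose $(\alpha_i,\beta_i)$ in turn by zero forcing. The conditions involving earlier pairs are $i-1$ homogeneous equations on $\alpha_i$ and $i-1$ on $\beta_i$. Each solution lattice is saturated, so it has codimension at most $i-1$ modulo every prime. The restriction of $H_{ii}$ to the two lattices has rank at least $2r-1-2(i-1)\ge1$ modulo every prime. Its entries are therefore coprime, and its Smith normal form shows that it takes the value $1$.
\end{IEEEproof}

\subsection{The Code on a Family of Necklaces}

Put weight $1$ on the ordinary paths of the necklaces. In each bundle, put weight $1$ on an out-tree spanning $X$ from $u$ and on an in-tree spanning $Y$ towards $u'$.

For each group, form an acyclic graph from its strands, giving every strand private copies of its two ends. Apply Proposition~\ref{prop:code}, with one pair for each bundle. Use the resulting weights in $G$, multiplying the weights of the first and last arcs of each strand by the corresponding entries of $\alpha_i$ and $\beta_i$. All remaining weights are zero.

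In \eqref{eq:system}, every vertex of $X_i$ carries $y_{u_i}$, and
\[
y_{u'_i}=\sum_j\beta_i^{\mathsf T}H_{ij}\alpha_j\,y_{u_j}=y_{u_i}.
\]
We may thus assign an arbitrary value to each necklace, place it on the ordinary paths and the sets $X$, and extend it to a solution. So $\sigma(G)$ is at least the number of necklaces, and Lemma~\ref{lem:config} gives Theorem~\ref{thm:main}. $\hfill\blacksquare$

\section{Proof of Theorem~\ref{thm:two}: Congestion Two}\label{sec:two}

We begin with two tools that are also used in Section~\ref{sec:config}. We then draw random paths and remove their triple points.

\subsection{Unions With Few Branch Vertices}

A \emph{linkage} is a set of disjoint paths or cycles. A \emph{merge} is a vertex with at least two in-neighbours. A \emph{branch vertex} is a merge or a vertex with at least two out-neighbours. The next proposition is a form of the cubic bounds in~\cite{lsb,han}.

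\begin{proposition}\label{prop:branch}
Suppose that each of $r$ linkages enters a vertex set $U$ at most $e$ times, that $U$ contains no end of their paths, and that their union is acyclic on $U$. Then they can be rerouted inside $U$, along arcs of their union and each keeping its entering and leaving arcs, so that the new union has at most $r^3e^3$ branch vertices in $U$.
\end{proposition}

\begin{IEEEproof}
Give each linkage private copies of its entering and leaving arcs, with new outer ends. Delete arcs for as long as every linkage can still be routed. Two arcs into a merge are then indispensable to two different linkages. So the merge survives in any minimal subgraph carrying these two, which we call red and blue. We claim that such a subgraph has at most $2e^3$ merges.

From a merge $v$, walk backwards along red to the nearest earlier vertex that is also blue, and then forwards along blue to the next vertex that is also red. If both exist, we arrive at a merge, the \emph{successor} of $v$. This walk uses no arc that has both colours. Distinct merges have distinct successors, and at most $2e$ merges have none.

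Suppose that one or more successor steps lead from $v$ to a merge $w$ on the same red path and the same blue path. If $w=v$ or $w$ comes after $v$, close the walk backwards along red. With each vertex split into an arc of capacity one, this is a closed walk in the residual graph of the red flow. Red can therefore avoid its arc into $v$, contrary to minimality. If $w$ comes before $v$, the reversed walk gives the same contradiction for blue. So the merges form at most $2e$ chains, each with at most $e^2$ members, which proves the claim.

There are thus at most $r^2e^3$ merges in all. In-degrees are at most $r$, and in-degrees and out-degrees have the same sum on $U$. The bound on branch vertices follows.
\end{IEEEproof}

\subsection{The Random Walk of a Flow}

Consider an acyclic multigraph with additional entry and exit arcs. A \emph{positive flow} $g$ gives every arc a positive integer and is conserved at each vertex. Suppose that the flow $g(v)$ through each vertex is at most $\Gamma$. The \emph{walk} of $g$ chooses each outgoing arc with probability proportional to $g$. Starting it on each entry arc $x$ with mass $g(x)$ gives a measure $m_g$ on entry--exit paths, under which each arc has mass $g$.

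For a nonempty vertex set $K$, let $\capa(K)$ be the mass of the paths that meet $K$. Let $h_K(u)$ be the probability that the walk from $u$ meets $K$, counting $u$ itself, and write $h_v$ for $h_{\{v\}}$. Let $e_K(v)$ be the probability that the walk from $v$ does not meet $K$ after leaving $v$.

\begin{proposition}\label{prop:walk}
For $0<\theta\le1$, the following hold.
\begin{enumerate}
\item[(a)] $\capa(K)=\sum_{v\in K}g(v)e_K(v)$, and\\ $h_K(u)=\sum_{v\in K}h_v(u)e_K(v)$.
\item[(b)] $\capa\{v:h_K(v)\ge\theta\}\le\capa(K)/\theta$.
\item[(c)] $\capa\{v:\max_{u\in K}h_v(u)\ge\theta\}\le\Gamma\capa(K)/\theta$.
\item[(d)] Some set $\hat K$ with $K\subseteq\hat K\subseteq\{h_K\ge1/2\}$ is entered by at most $14\capa(K)^2$ arcs, entry arcs included.
\end{enumerate}
\end{proposition}

\begin{IEEEproof}
For (a), decompose at the last visit to $K$. For (b), use the Markov property at the first visit to the set. For (c), do the same with the reversed walk, which reaches $u$ from $v$ with probability $g(u)h_v(u)/g(v)$.

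For (d), we use a potential of the kind used for averaging processes~\cite{chazelle}. Put $\kappa=\capa(K)\ge1$ and $W=\lceil2\kappa\rceil$. Replace each arc by $g$ parallel threads, labelled by the value of $h_K$ at their head, or by zero for exits. Start with the list of exit threads. Treat the vertices in reverse topological order, replacing the threads out of $v$ by the threads into $v$. This replaces $g(v)$ labels by their mean, and then raises them to $1$ if $v\in K$. The sum of the labels grows from $0$ to $\kappa$, so at most $W$ labels exceed $1/2$ at any time.

For labels $x_i$, put $y_i=(x_i-1/2)_+$. Let $\Psi=\sum_{i\le j}\max(y_i,y_j)$, taken over $W$ entries that include all the positive ones, padded with zeros if necessary. Raising labels increases $\Psi$ by at most $W\kappa$ in total.

Averaging some labels to their mean $\bar x$ decreases $\Psi$ by at least half of $\sum_i(x_i-\max(\bar x,1/2))_+$, summed over those labels. This is clear if $\bar x\le1/2$. Otherwise, the averaged entries may be taken among the $W$. Replacing their $y_i$ by the mean of these $y_i$ does not increase the terms shared with other entries, by convexity. It lowers their mutual terms by $\frac12\sum_{i<j}|y_i-y_j|\ge\frac12\sum_i(y_i-\min_jy_j)$. The actual new value $\bar x-1/2$ lies between the minimum and the mean of these $y_i$, which gives the stated decrease.

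Consequently, $(h_K(v)-\max(h_K(u),1/2))_+$ sums to at most $2W\kappa$ over the arcs $u\to v$. For $\theta$ uniform in $(1/2,1)$, the set $\{h_K>\theta\}$ is entered by at most $4W\kappa$ such arcs on average, and by at most $2\kappa$ entry arcs.
\end{IEEEproof}

\subsection{Random Paths and Their Detours}

Let $M=r^{C'}$. Attach new private ends to all the given paths, and let $S_i$ and $T_i$ now denote these ends. Pass to a minimal subgraph in which each $S_i$ is still linked to $T_i$, and suppress the inner vertices that are not branch vertices. Add an entry or exit arc at each end. By Proposition~\ref{prop:branch}, the graph has $N=O(r^3M^3)$ vertices, and
\begin{equation}
\text{a set entered by $e$ arcs has $O(r^3e^3)$ vertices.}\label{eq:iso}
\end{equation}

Let $f_i$ be the $0/1$ flow of linkage $i$. A \emph{line} of pair $i$ is a walk of $8rf_i+\sum_jf_j$ from a uniform vertex of $S_i$. It meets any given vertex with probability at most $2/M$. It ends in $T_i$ with probability at least $7/8$, because the other exits have mass at most $rM$. Draw $100r^2$ independent lines for each pair, so that there are $m=100r^3$ lines.

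Number the vertices topologically, and consider the $\lambda=O(\log N)$ levels of dyadic intervals of these numbers. Put $s=\lceil M^{1/10}\rceil$. Cut each line into \emph{pieces}, using the maximal dyadic intervals in which it has at most $s$ vertices. A line with $p$ vertices has at most $1+2\lambda p/s$ pieces, so the expected number of pieces is $O(\lambda r^3M^2/s)$.

The \emph{type} of a nonempty piece, with interval $I$ and ends $u,u'$, is the event that the line has at most $s$ vertices in $I$, the first being $u$ and the last $u'$. For each piece, draw $s^2$ independent \emph{detours} from the law of the part of the line in $I$, conditioned on this type. The piece and its detours form its \emph{halo}. Summing over intervals and types shows that a given vertex lies in a halo of a given line with probability $O(\lambda s^2/M)$.

\begin{proposition}\label{prop:lines}
If $C'$ is large enough, then with positive probability:
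\begin{enumerate}
\item[(a)] at least half of the lines of each pair $i$ end in $T_i$;
\item[(b)] if $v$ lies on three lines, each of the three pieces through $v$ has a detour avoiding $v$; and
\item[(c)] the halos of these three pieces meet no halo of any other line.
\end{enumerate}
\end{proposition}

\begin{IEEEproof}
Chernoff's bound gives (a) with probability at least $0.9$. We show that the other failure probabilities tend to zero as $C'$ grows, uniformly in $r$.

There are $O(N^3)$ types for each line, so we may assume that no type of probability less than $N^{-5}$ occurs. Call a vertex \emph{forced} if a detour contains it with probability at least $1-1/(2s)$. A nonempty set $U$ of at most $s$ forced vertices lies on the line with probability at least $N^{-5}/2$. This probability is at most the product of $1-e_U(v)$ over all $v\in U$ except the last. Hence $\sum_{v\in U}e_U(v)=O(\lambda)$ and $\capa(U)=O(r\lambda)$. By Proposition~\ref{prop:walk}(d) and \eqref{eq:iso}, $|U|=O(r^9\lambda^6)$. As this is less than $s$, it bounds the number of forced vertices of a piece.

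The probability that such a vertex lies on two other lines is therefore $O(m^3r^{12}\lambda^7/s)$. Any other vertex lies on all the detours with probability at most $\exp(-s/2)$. This gives (b).

The expected number of choices of a vertex and three lines through it is at most $m^3N(2/M)^3=O(m^3r^3)$. For each choice, the three halos have $O(s^3)$ vertices and are independent of the other lines. So (c) fails with probability $O(m^4r^3\lambda s^5/M)$.
\end{IEEEproof}

\subsection{Removing the Triple Points}

Fix such lines. If $v$ lies on three lines, the intervals of the three pieces through $v$ are nested. The shortest one, $I$, together with the three lines, is a \emph{window}. Its \emph{region} is the part of the three halos that lies in $I$. By (c), no other line meets the region.

Two distinct windows that share a line have disjoint intervals. Otherwise, a triple point of one lies in the region of the other, so they have the same three lines and then the same interval. Together with (c), this shows that the regions are pairwise disjoint.

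In a window, any permutation of the three lines can be realized by switching at a triple point. Also, by (b), no single vertex of the region separates the three first vertices from the three last vertices. The max-flow min-cut theorem, with vertex capacity two, gives three paths in the region that join them in \emph{some} order and have no vertex common to all three. Call this the \emph{repair} of the window.

We claim that all but $\binom m2$ windows can be repaired without changing which start is joined to which end. Order the windows by the left ends of their intervals. Let each window apply the permutation of its repair, followed by some transpositions of its three lines. The original pairing can be obtained in this way. Obtain it with as few transpositions as possible, and send one traveller from each start. If two transpositions exchange the same two travellers, deleting both leaves the final pairing unchanged. So there are at most $\binom m2$ transpositions. Repair the windows that have none, and switch at a triple point in the others.

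Now every triple point lies in one of at most $m^2/2$ windows, each met by three paths. For each $i$, choose uniformly one of the at least $50r^2$ paths from $S_i$ to $T_i$. The expected number of these windows whose three paths are all chosen is at most $(m^2/2)(50r^2)^{-3}<1$. $\hfill\blacksquare$

\section{Proof of Lemma~\ref{lem:config}: Finding the Necklaces}\label{sec:config}

We divide an Eulerian subgraph into cells with small boundary. A passage through a cell needs only a small part of the cell for itself, and so conflicts with few other passages. We then select passages that do not conflict, keeping enough connectivity to close them into many cycles. Contraction followed by random sampling is familiar from undirected routing~\cite{raozhou,andrews,chuzhoy}.

Let $B$ be a constant that is large in terms of $a$, let $L$ be an integer that is large in terms of $B$, and put $b=L^B$. We write $x\lesssim y$ if $x\le L^cy$ for an absolute constant $c$. It is essential that $c$ does not depend on $B$. Such factors are then smaller than any fixed positive power of $b$ that we use.

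We prove by induction that a graph with $1\le\tau\le2^{L/10}$ has an $a$-wide family of at least $f(\tau)/b^2$ necklaces, where $f(\tau)=\tau(1-\frac{\log\tau}{2L})\ge\tau/2$. The least permitted $L$ then gives the lemma. One cycle suffices if $\tau\le b^2$, so let $\tau>b^2$.

\subsection{A Small Eulerian Graph}

Let $F$ be a minimum feedback vertex set. Suppose that $A,A'\subseteq F$ are disjoint and of equal size, and that a set $Z$ of fewer than $|A|/(4L)$ vertices meets all $A$--$A'$ paths. Split $G-Z$ into the part reachable from $A$ and the rest. Their feedback numbers $\tau_1\le\tau_2$ satisfy $\tau-|Z|\le\tau_1+\tau_2\le\tau$. Each is at most $\tau-|A|$, so $\tau_1\ge|A|-|Z|\ge2L|Z|$. Hence
\[
f(\tau_1)+f(\tau_2)\ge f(\tau)-|Z|+\tau_1/(2L)\ge f(\tau),
\]
and induction applies. We may therefore assume, by the max-flow min-cut theorem, that any such $A$ can be matched to $A'$ by paths that use each vertex at most $4L$ times.

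We use the cut-matching game~\cite{krv}. On a set of even size $k$, one player names a bisection and the other replies with a perfect matching across it. The first player can ensure that after $O(\log^2k)$ rounds, every set of $j\le k/2$ elements is left by at least $j/2$ matching edges.

Play on a set $T\subseteq F$ of even size $k\ge\tau-1$. As in~\cite{cep}, route each bisection in both directions. The sum of all the paths is an Eulerian multigraph $E$ with out-degrees at most $\Delta=O(L^3)$. For each vertex set $S$, the number of arcs between $S$ and its complement is at least
\begin{equation}
\tfrac12\min(|T\cap S|,|T\setminus S|).\label{eq:linked}
\end{equation}

\begin{proposition}\label{prop:small}
We may assume that $E$ is connected and has fewer than $2^{L-1}$ arcs.
\end{proposition}

\begin{IEEEproof}
Split each vertex of $F$ into a source and a sink. Then $E$ is acyclic and decomposes into $w\le\Delta\tau$ paths, which we call wires. Let each vertex outside $F$, in topological order, apply an arbitrary complex matrix to the wires through it. The Zariski closures of the sets of partial products form an increasing chain of irreducible varieties of $w\times w$ matrices. At most $w^2$ vertices increase the variety. They divide the others into at most $w^2+1$ runs.

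During a run, the variety is mapped into itself by the matrices of each vertex. Group the wires by the connected components of the run. The invertible vertex matrices generate all invertible block-diagonal matrices on these groups. So the variety is mapped into itself by all block-diagonal matrices, and onto itself by the invertible ones. It follows that rerouting inside the components of a run does not change the final variety: the new matrices are block-diagonal and include a permutation matrix.

By K\"onig's theorem, $E$ is a sum of $\Delta$ linkages of cycles. Apply Proposition~\ref{prop:branch} to every run. The graph stays Eulerian with out-degrees at most $\Delta$, and has $O(\Delta^3w^5)\lesssim\tau^5$ branch vertices. For $A\subseteq F$, the maximum number of arc-disjoint paths from $A$ to $F\setminus A$ equals the maximum rank of a submatrix on the final variety, so it is unchanged. An Eulerian cut has equally many arcs in each direction, so \eqref{eq:linked} persists.

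Keep the component containing $T$, and shorten every long path of non-branch vertices outside $T$ to two vertices. This gives the size bound. An $a$-wide family remains $a$-wide when arcs are subdivided again.
\end{IEEEproof}

\subsection{Cells and Passages}

Choose one arc out of each vertex of $T$, and call these arcs \emph{terminal}. For a vertex set $X$, let $d(X)$ count the arc ends in $X$ whose arc is terminal or has its other end outside $X$. Then $d(X)\ge2$ for nonempty $X$. Partition $V(E)$ into \emph{cells} with $d\le b$, minimizing the sum of $d\log d$ over the cells. The terminal arcs and the arcs between cells are \emph{ports}. This partition has two properties.
\begin{enumerate}
\item[(i)] If a cell is split into parts with $x\le y$ port ends, then at least $x/L$ non-port arcs join the parts.
\item[(ii)] A union $X$ of cells with $d(X)\le b$ has at most $Ld(X)$ port ends.
\end{enumerate}
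Indeed, if only $c<x/L$ arcs joined the parts, splitting would be permitted and would change the sum by at most $2c\log b-x/2<0$. For (ii), merging the cells of $X$ does not decrease the sum, and $\log b\le L$.

A cell is \emph{cyclic} if its non-port arcs contain a cycle. In any other cell, regard the port ends as entries and exits. A \emph{passage} $p=(g,x,y)$ consists of a positive flow $g\le4L+1$ on the cell, an entry $x$ and an exit $y$, where the mass $m_g(x,y)$ of the $x$--$y$ paths is positive. In a cyclic cell, a passage is just an entry--exit pair.

\begin{proposition}\label{prop:weights}
There are $\gamma\gtrsim1$ and nonnegative weights $\omega$ on passages with the following properties. Each port end has total weight one, carried by at most $b^4$ passages. If the port ends of a cell are divided into two sets, the passages between them weigh at least $\gamma$ times the size of the smaller set. In each acyclic cell, $\omega(g,x,y)=\lambda_gm_g(x,y)$, where $\lambda_g\ge0$ and $\sum_g\lambda_gg=1$ on every arc.
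\end{proposition}

\begin{IEEEproof}
Uniform weights work in a cyclic cell. In an acyclic cell, first consider one division $S,S^c$, and let $j$ be the size of its smaller side. By (i), separating $S$ from $S^c$ requires cutting at least $j/L$ arcs or port ends. The two directions of such a cut differ by an amount that depends only on $S$. After possibly exchanging $S$ and $S^c$, there is thus a $0/1$ flow $f$ of value at least $j/(2L)$ from entries in $S$ to exits in $S^c$.

Use the flows $g=1+4Lf$ and $1+4L(1-f)$, each with coefficient $\beta=1/(4L+2)$. Under $m_g$, mass at least $2j$ starts in $S$, and mass at most $|S|$ ends there. Also, mass at least $2j$ ends in $S^c$, and mass at most $|S^c|$ starts there. So weight at least $\beta j$ crosses this division.

Let $\gamma$ be the best constant achieved for all divisions at once by a convex combination of these weightings. By Carath\'eodory's theorem, $b^2+1$ of them suffice. The minimax theorem gives a distribution on divisions. Let $\delta(u,v)$ be the expectation of $1/j$ on the event that the division separates $u$ and $v$. Then $\delta$ is a semimetric, its sum over unordered pairs is at least half the number of port ends, and $\sum_p\omega(p)\delta(p)\le\gamma$ for each of our weightings.

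By Bourgain's embedding theorem~\cite{llr}, some $1$-Lipschitz real function $z$ retains an $\Omega(1/\log b)$ fraction of the sum of the distances. Shift $z$ to have median zero, and change its sign if needed, so that $\sum_u(z_u)_+\ge1/(2L)$. There are then $j$ and $\theta>0$ such that $j$ values are at least $\theta$ and $j\theta\ge L^{-2}$.

Put $q=\lceil L/\beta\rceil$ and $S_i=\{z\ge\theta(1-i/(2q))\}$ for $0\le i\le q$. Each $S_i$ contains at most half of the ends. As $(1+\beta/2)^q>b$, some $i$ has $|S_{i+1}|\le(1+\beta/2)|S_i|$. The weighting for $S_{i+1}$ puts weight at least $\beta j/2$ between $S_i$ and the complement of $S_{i+1}$. Hence $\gamma\ge\beta j\theta/(4q)\gtrsim1$.
\end{IEEEproof}

\begin{proposition}\label{prop:round}
Colour the ports with two colours, and let $y$ be the weight of the passages between different colours. All but $y/\gamma$ ports have the majority colour of the cell at both of their ends. One of the colours has at most $3y/\gamma$ terminal ports and, if $y\le\gamma b/5$, at most $6Ly/\gamma$ ports.
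\end{proposition}

\begin{IEEEproof}
By Proposition~\ref{prop:weights}, the number $z$ of exceptional ports is at most $y/\gamma$. Let $X$ be the union of the cells of one majority colour, chosen to contain at most half of $T$. Every arc between $X$ and its complement is exceptional. So $|T\cap X|\le2z$ by \eqref{eq:linked}, and $d(X)\le5z$. Each unexceptional port of this colour has both ends in $X$. Now use (ii).
\end{IEEEproof}

\subsection{Turning Passages Into Bundles}

Call $p=(g,x,y)$ \emph{rare} if $m_g(x,y)<b^{-3}$. The rare passages at any port end weigh at most $b^{-2}$. For any other passage of an acyclic cell, let $\mu_p$ be $m_g$ conditioned on the ends $x,y$, and let $\mu_p(v)$ be the probability of meeting $v$. Put $\varepsilon=b^{-1/2000}$ and
\begin{align*}
K(p)&=\{v:\mu_p(v)\ge\varepsilon\},\\
K^*(p)&=\{v:\mu_p(v)>0,\ h_{K(p)}(v)\ge\varepsilon\},
\end{align*}
where $h$ refers to $g$. We say that $p$ \emph{attacks} $p'$ if a $\mu_p$-random path meets $K^*(p')$ with probability at least $\varepsilon$. Two passages \emph{conflict} if either attacks the other. Rare passages and passages of cyclic cells have no conflicts.

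\begin{proposition}\label{prop:conflict}
The passages that conflict with a given passage weigh at most $b^{0.01}$.
\end{proposition}

\begin{IEEEproof}
We first show that, for $0<\theta\le1$ and $K=\{\mu_p\ge\theta\}$,
\begin{equation}
\capa(K)\lesssim1/\theta.\label{eq:heavy}
\end{equation}
Let $H(v)$ be the probability that the walk from $v$ leaves by $y$. Condition the walk from $v\in K$ on leaving by $y$. Let $e'(v)$ be the probability that it does not return to $K$, and let $w$ be its next vertex in $K$ otherwise. Changing measure gives
\begin{align*}
e_K(v)&=e'(v)+\mathbb E[1-H(v)/H(w);\ \text{return}]\\
&\le e'(v)+\mathbb E[\ln(H(w)/H(v));\ \text{return}].
\end{align*}
Multiply by $\mu_p(v)$ and sum over $K$. The first terms sum to one, and the logarithms telescope along the path. The first vertex of the path is in $K$ and has $H\ge b^{-4}$. Thus $\sum_{v\in K}\mu_p(v)e_K(v)\le1+4\ln b$, and Proposition~\ref{prop:walk}(a) gives \eqref{eq:heavy}.

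By Proposition~\ref{prop:walk}(b) and (d), $K^*(p')$ lies in a set $\hat K$ that is entered by $\lesssim\varepsilon^{-4}$ arcs and on which $h_{K(p')}\ge\varepsilon/2$. Every arc has mass one under the mixture of all passages. So the attackers of $p'$ weigh $\lesssim\varepsilon^{-5}$.

Now fix $p$, and suppose that it attacks a passage $p'$ with flow $g'$. Some arc entering $\hat K$ has its head $u$ in $Z=\{\mu_p\ge\theta\}$, for a fixed $\theta\gtrsim\varepsilon^5$. By \eqref{eq:heavy} and Proposition~\ref{prop:walk}(d), $Z$ lies in a set entered by $\lesssim\varepsilon^{-10}$ arcs. So its capacity for $g'$ is $\lesssim\varepsilon^{-10}$.

From here on, use the walk of $g'$. As $h_{K(p')}(u)\ge\varepsilon/2$, Proposition~\ref{prop:walk}(a) gives $v\in K(p')$ with $h_v(u)\gtrsim\varepsilon^2$. By part (c), $K(p')$ therefore meets a set of capacity $\lesssim\varepsilon^{-12}$ that depends only on $p$ and $g'$. A $\mu_{p'}$-random path meets this set with probability at least $\varepsilon$. So these passages $p'$ have total $m_{g'}$-mass $\lesssim\varepsilon^{-13}$. Finally, $\sum_{g'}\lambda_{g'}\le1$.
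\end{IEEEproof}

\begin{proposition}\label{prop:bundles}
Take at most $1/(4\varepsilon)$ non-rare passages of an acyclic cell, no two of which conflict. The first and last vertices of each can be joined by a chain of at most $t=10^4$ paths and bundles, each bundle having at least $M=\lfloor(2\varepsilon)^{-1/t}\rfloor$ strands. The cores are disjoint apart from the junctions within a chain, and no interior of a strand meets a core.
\end{proposition}

\begin{IEEEproof}
Fix one of the passages $p$. An \emph{excursion} of a path is a segment between consecutive visits to $K(p)$ that contains a vertex with $h_{K(p)}<\varepsilon$. The unconditioned walk makes $t$ excursions with probability at most $\varepsilon^t$. Under $\mu_p$, the probability is at most $\varepsilon^tb^4\le1/4$. Condition $\mu_p$ on making fewer than $t$ excursions and avoiding $K^*(p')$ for all the other passages $p'$. The resulting law satisfies $\nu\le2\mu_p$.

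We maintain junctions in $K(p)$ that lie on all paths of $\nu$, starting with the first and last vertices. For consecutive junctions $u,u'$, consider the union of the $u$--$u'$ segments of these paths. In this union, let $X$ be the set reachable from $u$ inside $K^*(p)$, and let $Y$ be the set from which $u'$ is reachable inside $K^*(p)$. If a vertex $z$ of the union outside $X\cup Y$ has $\nu(z)>1/M$, make it a junction and condition $\nu$ on meeting it.

With $j\le t$ segments before this step, we have $\nu\le2M^{j-1}\mu_p$, so $z\in K(p)$. Since $z\notin X\cup Y$, every remaining path has an excursion on each of the two new segments. The process therefore stops with fewer than $t$ segments.

If $X$ meets $Y$, use a $u$--$u'$ path inside $K^*(p)$. Otherwise, no arc of the union goes from $X$ to $Y$, and Menger's theorem gives $M$ strands. Different segments occupy different intervals of a topological order. All the cores lie in $K^*(p)$, which the other passages avoid.
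\end{IEEEproof}

\subsection{Links and Clusters}

Consider the lazy walk on ports. With probability $1/2$ it stays, and otherwise it takes a passage chosen according to $\omega$. It is doubly stochastic. As $k>2b$, Proposition~\ref{prop:round} shows that passages of weight at least $\psi j$ enter any set of $j\le b$ ports, where $\psi=\gamma/(12L)$.

We use the argument of Lov\'asz and Simonovits~\cite{ls}. Let $C_i(j)$ be the largest probability of a set of $j$ ports after $i$ steps from a fixed port, extended piecewise linearly. This function is concave. For integers $j\le b$, laziness and expansion give
\[
C_{i+1}(j)\le\tfrac12\bigl(C_i(j-\psi j)+C_i(j+\psi j)\bigr).
\]
By induction, $C_i(j)\le j/b+\sqrt j(1-\psi^2/8)^i$ for all $j$. So there is an even $m$ with $10L\le m\lesssim1$ such that
\begin{equation}
\text{after $m/2$ or more steps, all probabilities are $\le2/b$.}\label{eq:spread}
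\end{equation}

A \emph{state} is a port together with a phase modulo $2m$, and each step adds one to the phase. The states of phases $0$ and $m$ are \emph{basic}; there are at most $2^L$ of them. Let $Q$ be the $m$-step transition matrix on basic states, and put $A=Q+Q^{\mathsf T}$ and $\phi=L^{-4}$. A \emph{cluster} is a set of at least two basic states such that each division of it is crossed by $A$-weight at least $\phi$ times the size of the smaller side. By \eqref{eq:spread}, a cluster has at least $\phi b/4$ states. Fix a maximal family of disjoint clusters.

Any set $Y$ of unclustered basic states can be split repeatedly along sparse cuts, so $Q(Y,Y)\le\phi|Y|\log|Y|\le|Y|/L^3$. For two such sets, we also have $Q(Y,Y')\le\min(|Y|,|Y'|)$. Hence $Q(Y,Y')\le(2|Y||Y'|/L^3)^{1/2}$. Decomposing vectors into level sets shows that the restriction of $Q$ to the unclustered states has operator norm at most $(2/L^3)^{1/2}(1+L)\le1/2$.

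A \emph{link} is a trajectory between consecutive visits to clustered states. Its weight $\omega$ is its probability given its start. By stationarity, the links leaving a clustered state weigh one, as do the links entering it, and the visits to any other state have total weight one. Put $\ell=10Lm$. By the norm bound, the links with more than $\ell$ steps weigh at most $2^{-L}$, even if each is counted once per step. Those containing no passage also weigh at most $2^{-L}$.

For a union $S$ of clusters, let $x(S)$ be the weight of the links between $S$ and the set $S^c$ of the other clustered states. Half of this weight goes in each direction.

\begin{proposition}\label{prop:cuts}
There are numbers $\pi(v)\in[0,1]$ on the clustered states, with sum $\gtrsim k$, such that whenever $S$ and $S^c$ are nonempty:
\begin{enumerate}
\item[(a)] $x(S)\gtrsim b$ and $x(S)\ge\min(\pi(S),\pi(S^c))$; and
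\item[(b)] some set of $\lesssim x(S)$ ports meets all links between $S$ and $S^c$.
\end{enumerate}
\end{proposition}

\begin{IEEEproof}
Let $q(v)$ be the probability that the first clustered state seen from $v$, possibly $v$ itself, lies in $S$. Colour $v$ according to whether $q(v)\ge1/2$. The past and future of a link through an unclustered state $v$ are independent, so the link crosses the cut with probability at least $\min(q(v),1-q(v))$. These minima thus sum to at most $x'=\ell x(S)+2^{-L}$.

If a step changes colour, one of its two states disagrees with the end of its link. Such steps therefore weigh at most $3x'$. Because of the lazy steps, at most $6x'$ ports have states of both colours. Give each port its colour at phase zero. Then the passages between different colours weigh at most $12x'$.

Apply Proposition~\ref{prop:round}. Both colours have at least $\phi b/8-6x'$ ports, so $x'\gtrsim b$ and $x(S)\gtrsim b$. A crossing link meets a port with states of both colours or an exceptional port, which gives (b).

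Start one walk from each terminal port at phase zero. Let $\pi_0(v)$ be the expected number of these walks whose first clustered state is $v$. The numbers $\pi_0(v)$ sum to $k$. Each is at most $\ell+2$, since the walks are final segments of links. The bound on terminal ports gives $\min(\pi_0(S),\pi_0(S^c))\lesssim x(S)$. Divide $\pi_0$ by a suitable power of $L$.
\end{IEEEproof}

\subsection{Selecting Links That Do Not Clash}

Put $\eta=\phi^{10}$ and $R=L^{24}$. Below we choose first $1/\zeta$ and then $\Lambda$ to be sufficiently large powers of $L$, with exponents independent of $B$.

A link is \emph{regular} if it has at most $\ell$ steps and contains at least one passage and no rare passage. Two regular links \emph{clash} if they contain conflicting passages. The links containing a passage $p$ weigh at most $m\omega(p)$. So the links clashing with a given link weigh at most $\kappa=\ell mb^{0.01}$.

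A clustered state $z$ \emph{threatens} a regular link $e$ if the links that have $z$ as an end and clash with $e$ weigh more than $\zeta$. It \emph{threatens} a state $v$ if $z=v$, or if the links that have $v$ as an end and are threatened by $z$ weigh more than $\zeta$. It \emph{spoils} $e$ if it threatens $e$ or an end of $e$.

By double counting, a link has at most $2\kappa/\zeta$ threats, and a state threatens links of weight at most $2\kappa/\zeta$. Hence a state threatens, and is threatened by, at most $1+4\kappa/\zeta^2\le b^{0.02}$ states. Likewise, a link has at most $b^{0.02}$ spoilers, and a state spoils links of weight at most $b^{0.02}$.

A regular link is \emph{admissible} if neither end threatens the other. The inadmissible links through any given port weigh at most $b^{-1/2}$. Indeed, a link through a given state contains a rare passage within $\ell$ steps with probability at most $2\ell b^{-2}$. Also, one of its ends is at least $m/2$ steps from this state, and \eqref{eq:spread} applies to that end conditionally on the other. By Proposition~\ref{prop:cuts}(b), inadmissible links carry at most an $\eta$ fraction of each $x(S)$.

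Mark each clustered state $v$ independently with probability $\pi(v)$. Make $R$ \emph{layers}. A marked state has one \emph{node}, shared by all layers, and an unmarked state has one node in each layer. Select each node independently with probability $\rho=\Lambda/b$. Each admissible link $e$ has a \emph{copy} of weight $\omega(e)/\rho$ in each layer. The copy is \emph{present} if both its end nodes are selected.

Delete each selected node that is threatened by another selected node. Delete each present copy that is spoiled by a selected node other than its two ends. The ends of a surviving copy survive, by admissibility. Let $T'$ be the set of surviving marked nodes.

\begin{proposition}\label{prop:sample}
With positive probability, $|T'|\gtrsim k/b$ and the following hold for the surviving nodes and copies.
\begin{enumerate}
\item[(a)] Each node has total weight at most $3$ in each layer.
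\item[(b)] The copies that clash with a given copy and share no node with it weigh at most $\eta$.
\item[(c)] The copies that use a given cell weigh $\lesssim1$.
\item[(d)] In a layer, let $y$ be the weight between a nonempty proper node set $U$ and its complement. Then $y\ge\phi^4$, weight at least $y/4$ leaves $U$, and $\min(|T'\cap U|,|T'\setminus U|)\le17y/\phi^4$.
\end{enumerate}
\end{proposition}

\begin{IEEEproof}
Each assertion below holds with probability $1-o(1)$ as $L\to\infty$. A selected node is deleted with probability at most $\rho Rb^{0.02}$, so the bounds of Chernoff and Markov give the estimate on $|T'|$. Except when counting marked nodes, we condition on the marks.

\emph{Local estimates.} We use the Kim--Vu inequality~\cite{kimvu} for polynomials $Y$ of degree at most two in the selection indicators, with nonnegative coefficients. If the expectations of all first and second partial derivatives are at most $\beta$, then
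\[
|Y-\mathbb EY|\le J\sqrt{\beta\max(\mathbb EY,\beta)}
\]
except with probability $2^{-10\ell L}$, where $J=O(\ell^2L^2)$. This permits a union bound over all regular links and nodes. By \eqref{eq:spread}, the copies between two given nodes weigh at most $\delta=4R\ell/\Lambda$. We apply the inequality to five kinds of sums.

1) Fix a node $v$ and a layer. The copies leaving $v$ whose other end is selected weigh $1\pm\eta$, and so do those entering $v$. The copies of $m$-step links within the cluster of $v$ weigh $d_v\pm\eta$ in the two directions together, where $d_v\in[\phi,2]$ is the $A$-degree of $v$ in its cluster. The last estimate also holds with inadmissible links included. These sums are linear, with coefficients at most $\delta$.

2) Sum the weights over pairs consisting of such a copy at $v$ and a third selected node that spoils it but does not threaten $v$. The mean is at most $b^{-1/2}$, and $\beta=O(\zeta+\delta)$. Here a fixed third node threatens links of weight at most $\zeta$ at $v$, and threatens at most $b^{0.02}$ possible other ends. So a surviving node loses weight at most $\eta$ in each layer.

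3) Fix a regular link $e$. Sum the weights of the present copies that clash with $e$ and whose ends do not threaten $e$. The mean is at most $\rho R\kappa\le b^{-1/2}$, and $\beta=O(R\zeta+\delta)$. This gives (b).

4) The present copies using a given cell have mean weight at most $\rho Rmb=\Lambda Rm$, and $\beta=O(R)$. This gives (c).

5) Sum the weights over pairs consisting of a present copy and a third selected node that spoils it, where a fixed node, taken to be selected, is one of the three. The mean is at most one and $\beta=O(R)$. So the sum is at most some $J'=O(RJ)$, and we may take $J'\ge3$.

\emph{Unions of clusters.} Fix a layer and a union $S$ of clusters, and put $x=x(S)>0$. The present copies crossing in either direction have mean weight $(1/2\pm\eta)\rho x$. The weighted Janson inequality~\cite{janson,riordan} bounds the probability of a shortfall of $\eta\rho x$ by $\exp(-\Omega(\eta^2\rho x))$. The deleted crossing copies are bounded by a sum over copy--spoiler pairs, whose mean is at most $\eta\rho x$.

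Let $Y$ be any of these sums. On the events in 1) and 5), the nonzero terms containing any one variable weigh at most $J'$. The sum of the products of the weights, over ordered $q$-tuples of variable-disjoint nonzero terms, is then at least $(Y-3J'q)_+^q$. Its unconditional mean is at most $(\mathbb EY)^q$. Take $q=\lfloor\eta\rho x/(6J')\rfloor$. Markov's inequality bounds the probability of these events together with $Y>\mathbb EY+\eta\rho x$ by $\exp(-\Omega(\eta^2\rho x/J'))$.

A weighted graph with $N$ vertices and minimum cut $x_0$ has at most $N^{2j}$ cuts of weight at most $jx_0$, for each positive integer $j$~\cite{karger}. Apply this with the clusters contracted, so that $x_0\gtrsim b$. Choose $\Lambda$ with $\eta^2\rho x_0/J'\ge L^2$. Then, for all $S$ at once, the surviving weight in each direction is
\begin{equation}
(1/2\pm4\eta)\rho x(S).\label{eq:cut}
\end{equation}
By Proposition~\ref{prop:cuts}(a), Chernoff's bound and the same count, one side of each such cut contains at most $2\rho x(S)$ nodes of $T'$.

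\emph{Inside a cluster.} The weights $A$ are bipartite between the two basic phases. By Cheeger's inequality, the matrix $A(u,v)/\sqrt{d_ud_v}$, with rows of one phase and columns of the other, has second singular value at most $1-\phi^2/8$. Its columns have squared norm at most $4/(\phi b)$.

Keep the selected columns and scale by $\rho^{-1/2}$. By the matrix Bernstein inequality~\cite{tropp}, the squared singular values change by at most $\eta$ if $\Lambda$ is large. By 1), the rows now have squared norm $O(1/(\phi^2b))$, so the same holds when we keep the selected rows. Removing deleted nodes does not increase singular values. By 1) and 2), removing inadmissible links and deleted copies, and renormalizing by the new degrees, changes them by $O(\eta/\phi)$. The spectral gap is thus at least $\phi^2/16$. Each division of the surviving cluster is therefore crossed by weight at least $\phi^4$ times the size of its smaller side.

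\emph{General cuts.} Given $U$, round it by majority in each cluster to a union $S$ of clusters. At most $y/\phi^4$ nodes change sides. By 1), which gives (a), and by \eqref{eq:cut}, we have $\rho x(S)\le8y/\phi^4$. This gives the bound on $T'$ in (d).

The in-weight and out-weight of a node differ by at most $3\eta$. So those of $U$ differ by at most $8\eta\rho x(S)+3\eta y/\phi^4\le y/2$. Finally, $y\ge\phi^4$ follows from the expansion if $U$ splits a cluster, and from \eqref{eq:cut} otherwise.
\end{IEEEproof}

Fix such an outcome. Let $\Theta=\phi^{-5}=L^{20}$, and let $W$ be the total surviving weight in all layers. Draw $\lceil\Theta W\rceil$ copies independently, with probabilities proportional to their weights. \emph{Accept} a draw unless it clashes with an earlier draw that shares no node with it.

Consider the copies leaving a set $U$ in one layer, of weight $z\ge y/4$. By (b), one draw blocks weight at most $\eta$, and all the draws together block at most $2\Theta\eta z$ of this weight in expectation. While less than $z/2$ is blocked, each draw is an accepted copy leaving $U$ with probability at least $z/(2W)$. So at least $\Theta z/4$ such copies are accepted, except with probability $\exp(-\Omega(\Theta z))$. As $\Theta\phi^4=L^4$, the count of cuts permits a union bound over $U$.

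Using Chernoff's bound with (a) and (c), we can therefore fix draws with the following properties.
\begin{itemize}
\item Accepted copies clash only if they share a node.
\item In each layer, each node meets at most $10\Theta$ accepted copies.
\item In each layer, at least $\min(|T'\cap U|,|T'\setminus U|)$ accepted copies leave each set $U$.
\item In total, the accepted copies use each cell at most $r$ times, where $r\lesssim1$.
\end{itemize}

\subsection{Closing the Cycles}

Let $k'=|T'|$. In any one layer, two disjoint subsets of $T'$ of equal size can be matched by arc-disjoint paths of accepted copies. By the degree bound and Menger's theorem, a $1/(10\Theta)$ fraction of them can be matched by node-disjoint paths. Repeating this in fresh layers gives a perfect matching within $10\Theta L$ layers.

Play the cut-matching game on $T'$, omitting one node from the bisections if $k'$ is odd. Route each bisection in both directions. The $R$ layers suffice. Cut all these paths at the nodes of $T'$. We obtain an Eulerian multigraph on $T'$, with out-degrees at most $R$, whose arcs represent paths with disjoint interiors.

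Every nearly equal division of this multigraph is crossed by $\Omega(k')$ arcs in each direction. Deleting a feedback vertex set and cutting a topological order in the middle shows that this set has size $\Omega(k'/R)$. By Seymour's theorem~\cite{seymour}, there is a fractional cycle packing of value $\nu^*\gtrsim k'$. Half of its value lies on cycles of length at most $2k'/\nu^*$. Choosing among these greedily gives $(\nu^*)^2/(4k')\gtrsim k'$ disjoint cycles.

We now have $h\gtrsim k/b$ node-disjoint cycles of accepted copies. Each is a cyclic sequence of passages. Two of these passages can conflict only if they lie in the same link, or in consecutive links of the same sequence.

Call a sequence \emph{faulty} if it contains such a conflict or uses a cyclic cell. A faulty sequence yields a cycle of $E$ inside at most $2\ell$ of its cells. This is clear if it uses a cyclic cell. Otherwise, paths of the two conflicting passages share a vertex, and following the sequence from the earlier passage to the later one gives a closed walk through that vertex. If at least half of the sequences are faulty, we thus obtain $h/(4\ell r)$ disjoint cycles greedily. They form an $a$-wide family.

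Otherwise, keep the sequences that are not faulty, and apply Proposition~\ref{prop:bundles} in every cell. Joined by the ports, the chains form at least $h/2$ necklaces. Group their bundles by cell. A group has at most $10^4r$ bundles, each with at least $b^{10^{-8}}$ strands. As $r\lesssim1$, we may choose $B$ so large that $r\le1/(4\varepsilon)$ and $b^{10^{-8}}\ge(2\cdot10^4r)^a$. The family is then $a$-wide.

In both cases, the number of necklaces is $\gtrsim k/b$, and hence at least $\tau/b^2$. This completes the induction. $\hfill\blacksquare$

\section{Conclusion}

For every side-information graph, the MAIS bound determines the largest possible saving up to a factor polylogarithmic in $\tau$. One scalar linear code with integer coefficients achieves this over all alphabets. The code uses parallel routes to cancel interference where cycles cross, and congestion-two routing makes the cancellation possible over the binary alphabet.

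We have not determined the best exponent of the logarithm, and we have not analysed the running time of the construction. Our argument also leaves open whether disjoint cycles alone always save $\tau/(\log\tau)^{O(1)}$ transmissions.

\begin{thebibliography}{99}

\bibitem{birkkol} Y. Birk and T. Kol, ``Coding on demand by an informed source (ISCOD) for efficient broadcast of different supplemental data to caching clients,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, 2006.

\bibitem{baryossef} Z. Bar-Yossef, Y. Birk, T. S. Jayram, and T. Kol, ``Index coding with side information,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, 2011.

\bibitem{ong} L. Ong, ``A new class of index coding instances where linear coding is optimal,'' arXiv:1309.4166, 2013.

\bibitem{lubetzky} E. Lubetzky and U. Stav, ``Nonlinear index coding outperforming the linear optimum,'' \emph{IEEE Trans. Inf. Theory}, vol.~55, 2009.

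\bibitem{dau} S. H. Dau, V. Skachek, and Y. M. Chee, ``Optimal index codes with near-extreme rates,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, 2014.

\bibitem{mazumdar} A. Mazumdar, ``Storage capacity of repairable networks,'' \emph{IEEE Trans. Inf. Theory}, vol.~61, 2015.

\bibitem{shanmugam} K. Shanmugam and A. G. Dimakis, ``Bounding multiple unicasts through index coding and locally repairable codes,'' in \emph{Proc. ISIT}, 2014.

\bibitem{seymour} P. D. Seymour, ``Packing directed circuits fractionally,'' \emph{Combinatorica}, vol.~15, 1995.

\bibitem{chaudhry} M. A. R. Chaudhry, Z. Asad, A. Sprintson, and M. Langberg, ``On the complementary index coding problem,'' in \emph{Proc. ISIT}, 2011.

\bibitem{thapa} C. Thapa, L. Ong, and S. J. Johnson, ``Interlinked cycles for index coding: Generalizing cycles and cliques,'' \emph{IEEE Trans. Inf. Theory}, vol.~63, 2017.

\bibitem{rrst} B. Reed, N. Robertson, P. Seymour, and R. Thomas, ``Packing directed circuits,'' \emph{Combinatorica}, vol.~16, 1996.

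\bibitem{hatzel} M. Hatzel, S. Kreutzer, M. G. Milani, and I. Muzi, ``Cycles of well-linked sets and an elementary bound for the directed grid theorem,'' in \emph{Proc. FOCS}, 2024.

\bibitem{campos} V. Campos, A. Ibiapina, R. Lopes, R. Nogueira, and I. Sau, ``Toward a human-friendly proof of a polynomial bound for the Directed Grid Theorem,'' arXiv:2611.34710, 2026.

\bibitem{masarik} T. Masa\v{r}\'ik, I. Muzi, M. Pilipczuk, P. Rz\k{a}\.zewski, and M. Sorge, ``Packing directed cycles quarter- and half-integrally,'' \emph{Combinatorica}, vol.~42, 2022.

\bibitem{edwards} K. Edwards, I. Muzi, and P. Wollan, ``Half-integral linkages in highly connected directed graphs,'' in \emph{Proc. ESA}, 2017.

\bibitem{huang} S. Huang and A. Ramamoorthy, ``A note on the multiple unicast capacity of directed acyclic networks,'' arXiv:1101.3285, 2011.

\bibitem{jaggi} S. Jaggi, P. Sanders, P. A. Chou, M. Effros, S. Egner, K. Jain, and L. Tolhuizen, ``Polynomial time algorithms for multicast network code construction,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, 2005.

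\bibitem{lsb} M. Langberg, A. Sprintson, and J. Bruck, ``The encoding complexity of network coding,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, 2006.

\bibitem{han} G. Han, ``Menger's paths with minimum mergings,'' arXiv:0805.4059, 2008.

\bibitem{chazelle} B. Chazelle, ``The total $s$-energy of a multiagent system,'' \emph{SIAM J. Control Optim.}, vol.~49, 2011.

\bibitem{raozhou} S. Rao and S. Zhou, ``Edge disjoint paths in moderately connected graphs,'' \emph{SIAM J. Comput.}, vol.~39, 2010.

\bibitem{andrews} M. Andrews, ``Approximation algorithms for the edge-disjoint paths problem via R\"acke decompositions,'' in \emph{Proc. FOCS}, 2010.

\bibitem{chuzhoy} J. Chuzhoy, ``Routing in undirected graphs with constant congestion,'' in \emph{Proc. STOC}, 2012.

\bibitem{krv} R. Khandekar, S. Rao, and U. Vazirani, ``Graph partitioning using single commodity flows,'' \emph{J. ACM}, vol.~56, 2009.

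\bibitem{cep} C. Chekuri, A. Ene, and M. Pilipczuk, ``Constant congestion routing of symmetric demands in planar directed graphs,'' \emph{SIAM J. Discrete Math.}, vol.~32, 2018.

\bibitem{llr} N. Linial, E. London, and Y. Rabinovich, ``The geometry of graphs and some of its algorithmic applications,'' \emph{Combinatorica}, vol.~15, 1995.

\bibitem{ls} L. Lov\'asz and M. Simonovits, ``The mixing rate of Markov chains, an isoperimetric inequality, and computing the volume,'' in \emph{Proc. FOCS}, 1990.

\bibitem{kimvu} J. H. Kim and V. H. Vu, ``Concentration of multivariate polynomials and its applications,'' \emph{Combinatorica}, vol.~20, 2000.

\bibitem{janson} S. Janson, ``Poisson approximation for large deviations,'' \emph{Random Structures Algorithms}, vol.~1, 1990.

\bibitem{riordan} O. Riordan and L. Warnke, ``The Janson inequalities for general up-sets,'' \emph{Random Structures Algorithms}, vol.~46, 2015.

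\bibitem{karger} D. R. Karger and C. Stein, ``A new approach to the minimum cut problem,'' \emph{J. ACM}, vol.~43, 1996.

\bibitem{tropp} J. A. Tropp, ``User-friendly tail bounds for sums of random matrices,'' \emph{Found. Comput. Math.}, vol.~12, 2012.

\end{thebibliography}

\end{document}
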